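# The charging scheduling problem for fleet batteries: a near-perfect time-block reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A battery depot must meet charging deadlines at low electricity cost with a fixed number of ports and a limit on manual switchings per period. Fotedar, Wu, Kulcsár and Jörnsten treated this problem by Lagrangian decomposition. Their main theoretical result is a strictly tighter time-block formulation of one subproblem. We give a time-block formulation of the entire problem and bound its distance from a perfect formulation. With $T$ periods and $L$ demand windows, every fractional solution can be rounded to a schedule that meets all charging requirements, deadlines and port limits at no greater electricity cost. The schedule needs only $O((L+\log T)\log^{3/2}T)$ additional switchings per period, whatever the size of the fleet, and is found in expected polynomial time. Without additional switchings, approximating the electricity cost within any constant factor is NP-hard. We also identify the earlier Lagrangian bound with an explicit linear program. The new bound is never weaker and can be stronger by an arbitrarily large factor.

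## 1. Introduction

Fleets with swappable batteries recharge them at central depots. Electricity prices vary over the day, so it pays to interrupt charging and resume it later. Staff must carry out each interruption, and they can attend to only a limited number of ports at a time. Without this limit the scheduling problem is a minimum-cost flow problem. With it, consecutive periods become coupled.

Fotedar et al. (2025) introduced this problem and raised the question of a perfect formulation for it. In this paper we show that a compact linear program comes close to being one. Its whole integrality gap can be paid for with a small additive increase in the switching limit.

### 1.1. Literature review

**Battery charging scheduling**

The closest work is Fotedar et al. (2025). They split their binary model into a flow subproblem and a switching subproblem. Their Propositions 4.5 and 4.6 state that a time-block formulation of the switching subproblem is equivalent to the original one and strictly tighter. This speeds up evaluation of the dual function, but leaves its maximum unchanged and gives no bound on the duality gap. Cho et al. (2026) generate battery paths as columns for a different swapping model and certify gaps after solving. We know of no earlier a priori guarantee specific to the problem with switching limits.

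**Reformulation and rounding methods**

Our formulation is an arc-flow model in the sense of Valério de Carvalho (1999). It aggregates identical units, as Knueven et al. (2018) do in unit commitment. For general problems with few coupling constraints, Shapley–Folkman arguments give errors proportional to the number of those constraints (Vujanic et al., 2016), here of order $T$. Rounding the $O(T)$ fractional batteries at random reduces this to $O(\sqrt{T\log T})$, but may also violate the port limit.

We use discrepancy theory, following Lovász et al. (1986); see Bansal et al. (2022) for another application to scheduling. Our geometric estimate adapts Nikolov's (2017) bound for axis-parallel boxes. We obtain it from the balancing algorithm of Aden-Ali (2026), which builds on Alweiss et al. (2021) and Kulkarni et al. (2024). Our final step refines the flow conditions of Gale (1957), Ryser (1957) and Horn (1974). The new ingredients are the assembly of a schedule from separately rounded time blocks and the cut inequality that allows it to be repaired exactly.

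### 1.2. Contributions

- We give a perfect formulation of the switching subproblem after aggregation over ports. This determines the Lagrangian bound exactly (Proposition 4.1).
- We give a time-block formulation of the whole problem with $O(T^3)$ variables. Its relaxation dominates the Lagrangian bound, with an unbounded ratio (Propositions 4.2 and 4.3).
- Our main result rounds this relaxation with no increase in electricity cost, no violation of requirements or port limits, and $O((L+\log T)\log^{3/2}T)$ additional switchings per period (Theorem 5.1).
- We show that the additional switchings cannot be removed altogether, since the problem is then NP-hard to approximate (Proposition 3.2).

### 1.3. Outline

Section 2 defines the problem. Section 3 recalls the binary model and examines its complexity. Section 4 evaluates the Lagrangian bound and presents the reformulation. Section 5 proves the main theorem, and Section 6 applies it when the switching limit must be met exactly. Section 7 concludes. Two supporting proofs are in the appendices.

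## 2. Problem statement

The periods are $1,\dots,T$, with $T\ge2$. *Boundary* $t$ separates periods $t$ and $t+1$. A *time block* is a set $(t_1,t_2]=\{t_1+1,\dots,t_2\}$. We write $x^+=\max(x,0)$ and take logarithms to base 2.

The set $\mathcal B$ of $B$ batteries is partitioned into demand windows $\mathcal B_1,\dots,\mathcal B_L$, which end at $1\le n_1<\dots<n_L=T$. Battery $j\in\mathcal B_\ell$ has deadline $d_j=n_\ell$ and an integer requirement $0\le p_j\le d_j$. A set of periods $A\subseteq(0,d_j]$ is *admissible* for $j$ if $|A|=p_j$ when $\ell<L$, and $|A|\ge p_j$ when $\ell=L$. In the last window, our $p_j$ is the quantity $\lceil\alpha p_j\rceil$ of Fotedar et al. (2025).

**Problem Statement 1** (Discrete-Charging Scheduling Problem, D-CSP). *Charge each battery during an admissible set of periods on $N$ identical ports, each holding at most one battery at a time. A port is switched at boundary $t$ if its content differs in periods $t$ and $t+1$. At most $\gamma$ ports may be switched at each boundary $t=1,\dots,T-1$. Charging a battery in period $t$ costs $c_t\ge0$, and a switching costs $w\ge0$. Minimize the total cost.*

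We may assume that the integer $\gamma$ is at most $N$. Fotedar et al. choose $w$ small to give priority to electricity cost.

## 3. Mathematical model

Let $x_{jkt}$ indicate that battery $j$ occupies port $k$ in period $t$, and let $s_{jkt}$ be a copy of this variable. Both are zero for $t>d_j$. Fotedar et al. (2025) use two sets.

- $P^{\mathbf x}$ consists of the binary $\mathbf x$ that meet the charging requirements with at most one battery per port and one port per battery in each period.
- $\tilde P^{\mathbf y\text{-}\mathbf s}$ consists of the binary $(\mathbf y,\mathbf s)$ such that $\sum_js_{jkt}\le1$, $\sum_ky_{kt}\le\gamma$, and $y_{kt}=1$ whenever the content of port $k$ under $\mathbf s$ changes at boundary $t$.

Their model is equivalent to

$$z^*=\min\Big\{\sum_{j,k,t}c_tx_{jkt}+w\sum_{k,t}y_{kt}\ :\ \mathbf x\in P^{\mathbf x},\ (\mathbf y,\mathbf x)\in\tilde P^{\mathbf y\text{-}\mathbf s}\Big\}.\tag{1}$$

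### 3.1. Model structure and complexity

The port index can be eliminated. Given admissible sets $A_j$, put

$$S_t=\{j:t\in A_j\},\qquad\sigma_t=\max\{|S_t\setminus S_{t+1}|,\ |S_{t+1}\setminus S_t|\}.$$

**Observation 3.1.** *If $|S_t|\le N$ for all $t$, some assignment to ports has exactly $\sigma_t$ switchings at every boundary $t$. No assignment has fewer at any boundary.*

*Proof.* The departing batteries occupy distinct ports, and so do the arriving ones. This gives the lower bound. To attain it, leave continuing batteries in place and fill the ports just vacated before using other empty ports. □

Proposition 4.2 of Fotedar et al. (2025) argues for hardness through a knapsack problem with unit weights and no constraint linking the knapsacks. That knapsack problem can be solved by sorting, so we give an independent argument for the D-CSP.

**Proposition 3.2** (Hardness). *The D-CSP is strongly NP-hard, even with $L=1$, $\gamma=1$ and two price levels. In this case it is also NP-hard to approximate the minimum electricity cost within any constant factor. (Proof in Appendix 1.)*

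## 4. The Lagrangian bound and a stronger reformulation

Fotedar et al. dualize the copy constraint $\mathbf x=\mathbf s$. By the theorem of Guignard and Kim (1987), the optimal dual value $\tilde h_D^*$ equals the minimum in (1) with both sets replaced by their convex hulls.

Put $\xi_{jt}=\sum_ks_{jkt}$ and $Y_t=\sum_ky_{kt}$. Let $\Pi$ be the set of pairs $(\mathbf Y,\boldsymbol\xi)$ with $\boldsymbol\xi\ge0$, $\xi_{jt}=0$ for $t>d_j$, $\sum_j\xi_{jt}\le N$ for all $t$, and

$$\max\Big\{\sum_j(\xi_{j,t+1}-\xi_{jt})^+,\ \sum_j(\xi_{jt}-\xi_{j,t+1})^+\Big\}\le Y_t\le\gamma,\qquad1\le t<T.\tag{2}$$

**Proposition 4.1** (Perfect formulation of the aggregated subproblem). *The image of $\operatorname{conv}\tilde P^{\mathbf y\text{-}\mathbf s}$ under aggregation is $\Pi$. Moreover,*

$$\tilde h_D^*=\min\Big\{\sum_{j,t}c_t\xi_{jt}+w\sum_tY_t\Big\},\tag{3}$$

*where the minimum is over $(\mathbf Y,\boldsymbol\xi)\in\Pi$ with $\boldsymbol\xi\le1$ and $\sum_t\xi_{jt}\ge p_j$, with equality for $j\notin\mathcal B_L$.*

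*Proof.* The set $\Pi$ is convex and contains the image of every point of $\tilde P^{\mathbf y\text{-}\mathbf s}$.

Conversely, take $(\mathbf Y,\boldsymbol\xi)\in\Pi$. Represent empty ports by a dummy battery $0$ with $d_0=T$ and $\xi_{0t}=N-\sum_{j\in\mathcal B}\xi_{jt}$. For each $j$ and $\theta>0$, split $\{t:\xi_{jt}>\theta\}$ into maximal time blocks. Integrating over $\theta$ writes row $j$ as a nonnegative combination of blocks. Those starting at boundary $t$ have total weight $(\xi_{j,t+1}-\xi_{jt})^+$, and those ending there have total weight $(\xi_{jt}-\xi_{j,t+1})^+$.

Summed over $\mathcal B\cup\{0\}$, both totals equal the maximum in (2). The weights therefore form a flow $f$ of value $N$ from node $0$ to node $T$, in the network with an arc $t_1\to t_2$ for each $j$ and each block $(t_1,t_2]\subseteq(0,d_j]$. Its throughput at node $t$ is at most $Y_t$.

The polytope of such pairs $(f,\mathbf Y)$, with throughput at most $Y_t\le\gamma$, is integral. Indeed, for any linear objective we may take each $Y_t$ equal to the throughput or to $\gamma$, which leaves a flow problem with integer node capacities. An integer pair decomposes into $N$ paths, one for each port. Set $y_{kt}=1$ on the paths that visit $t$, and on further ports until $\sum_ky_{kt}=Y_t$. This gives a point of $\tilde P^{\mathbf y\text{-}\mathbf s}$ and proves the first claim.

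Averaging a preimage over all permutations of the ports shows that $y_{kt}=Y_t/N$, $s_{jkt}=\xi_{jt}/N$ lies in $\operatorname{conv}\tilde P^{\mathbf y\text{-}\mathbf s}$. Under the constraints of (3), this $\mathbf s$ also lies in the linear relaxation of $P^{\mathbf x}$, which is an integral flow polytope (Fotedar et al., 2025, Proposition 4.3). Thus $\tilde h_D^*$ is at most the minimum in (3). Aggregation gives the reverse inequality. □

The Lagrangian bound is therefore the value of a linear program with $O(BT)$ variables. This program lets a battery charge at a constant fractional rate with no switching. To improve on it, the time blocks must keep track of the charge delivered.

### 4.1. A charge-indexed time-block reformulation

Consider the acyclic network with nodes $(t,r)$, $0\le r\le t\le T$, where $r$ counts the periods charged so far. It has three kinds of arcs:

- *block arcs* $(t_1,r)\to(t_2,r+t_2-t_1)$ for $t_1<t_2$, carrying flow $\lambda_{t_1t_2r}$;
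- *idle arcs* $(t,r)\to(t+1,r)$;
- *surplus arcs* $(T,r)\to(T,r-1)$.

Node $(0,0)$ supplies $B$ units, and each battery $j$ places one unit of demand at $(d_j,p_j)$. The formulation $F_{\rm c}$ optimizes over nonnegative flows that meet these demands:

$$\begin{aligned}\min\quad&\sum_tc_tm_t+w\sum_tY_t\\\text{s.t.}\quad&m_t:=\sum_{t_1<t\le t_2}\sum_r\lambda_{t_1t_2r}\le N,&&1\le t\le T,\\&\sum_{t_2,r}\lambda_{tt_2r}\le Y_t,\qquad\sum_{t_1,r}\lambda_{t_1tr}\le Y_t,\qquad Y_t\le\gamma,&&1\le t<T.\end{aligned}\tag{4}$$

Let $z_{\rm c}$ be the value of this linear program.

**Proposition 4.2** (Equivalence). *With integer flows, (4) has value $z^*$. Every feasible point of (4) yields random admissible sets $A_j$ such that*

$$\begin{gathered}\sum_j\Pr(t\in A_j)=m_t,\\\sum_j\Pr(t\in A_j,\ t+1\notin A_j)\le Y_t,\qquad\sum_j\Pr(t\notin A_j,\ t+1\in A_j)\le Y_t.\end{gathered}\tag{5}$$

*Proof.* Decompose the flow into paths, and give battery $j$ paths of total weight one ending at $(d_j,p_j)$. The union of the blocks on such a path is admissible for $j$. Each arrival is the start of a block and each departure is the end of one, so (5) holds.

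For an integer flow the sets can be taken deterministic, and Observation 3.1 gives a schedule of no greater cost. Conversely, the maximal blocks of the sets in a feasible schedule define an integer solution with $Y_t=\sigma_t$. □

The number of variables does not depend on $B$ or $N$. For $T=24$ it is 2,947, against 1,011,220 in the largest instance of Fotedar et al. (2025). In particular, the D-CSP is solvable in polynomial time for fixed $T$ (Lenstra, 1983).

**Proposition 4.3** (Tightness). *Every instance satisfies $\tilde h_D^*\le z_{\rm c}\le z^*$. For all $\gamma\ge1$, $M\ge2$ and $w\le1$, there is an instance with*

$$\tilde h_D^*\le(3+2w)\gamma,\qquad z_{\rm c}=z^*=(M+2+2w)\gamma.$$

*Proof.* By (5), setting $\xi_{jt}=\Pr(t\in A_j)$ maps a feasible point of (4) to a feasible point of (3) with the same cost. Together with Proposition 4.2, this proves the first claim.

For the example take $T=3$, $L=1$, $\mathbf c=(1,1,M)$, $B=N=3\gamma$ and all $p_j=1$. The point with rows $\boldsymbol\xi_j=(2/3,1/3,0)$ and $Y_1=Y_2=\gamma$ is feasible in (3) and costs $(3+2w)\gamma$.

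In (4), let $b=\sum_j\Pr(3\notin A_j)$. A battery that avoids period 3 departs at boundary 1 or 2, so $b\le Y_1+Y_2\le2\gamma$. The cost is at least

$$b+M(3\gamma-b)+wb\ge(M+2+2w)\gamma.$$

Charging $\gamma$ batteries in each period attains this value. □

## 5. Recovering schedules from the relaxation

**Theorem 5.1** (Near-perfect formulation). *There is an integer*

$$\Delta=O\big((L+\log T)\log^{3/2}T\big),$$

*depending only on $L$ and $T$, with the following property. For every feasible point of (4), there are admissible sets for all batteries such that*

$$|S_t|\in\{\lfloor m_t\rfloor,\lceil m_t\rceil\},\qquad\sum_tc_t|S_t|\le\sum_tc_tm_t,\qquad\sigma_t\le Y_t+\Delta$$

*for all periods and boundaries. A randomized algorithm finds them in expected polynomial time.*

As in Aden-Ali (2026), the running time counts real operations and random samples at unit cost. Solving (4) with $w=0$ and applying Observation 3.1 gives the following consequence.

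**Corollary 5.1.1.** *For any feasible instance, one can find in expected polynomial time a schedule on $N$ ports that meets every requirement and deadline and has at most $\gamma+\Delta$ switchings per boundary. Its electricity cost is at most that of every schedule with switching limit $\gamma$.*

The proof first rounds the distribution of charge separately at each node of a tree of time blocks. It then joins the results into a draft with nearly correct loads and switchings, in which individual batteries may receive the wrong charge. A single flow computation corrects all the batteries while changing few assignments in each period.

Fix random sets $A_j$ satisfying (5). We first rearrange those of the last window. Pool their distributions, sort the pooled sets by decreasing size, and cut the pool into slices of weight one. Give the $i$th slice to the battery with the $i$th largest requirement. The sets large enough for that battery have pooled weight at least $i$, so admissibility is preserved. The sums in (5) do not change.

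Put $\bar p_j=\mathbb E|A_j|$. Then $\bar p_j\ge p_j$, with equality outside the last window. For any real $x$, at most one battery has $0<\Pr(|A_j|>x)<1$. Hence, for every $\ell$,

$$\Big|\,\#\{j\in\mathcal B_\ell:\bar p_j>x\}-\sum_{j\in\mathcal B_\ell}\Pr(|A_j|>x)\Big|\le1.\tag{6}$$

### 5.1. Rounding on a tree of time blocks

Build a binary tree with root $(0,T]$. For $\ell\ge2$, split $(0,n_\ell]$ into $(0,n_{\ell-1}]$ and $(n_{\ell-1},n_\ell]$. Split every other node as evenly as possible until single periods remain. Each period lies in at most

$$D=L+\lceil\log T\rceil$$

nodes. Battery $j$ *enters* at the node $(0,d_j]$. Let $\mathcal B(I)=\{j:I\subseteq(0,d_j]\}$. This set consists of the batteries of the parent of $I$, if there is one, and those entering at $I$.

For a set $A$ of periods, define the *label* $b_t(A)=\mathbf 1[t+1\in A]$ for $1\le t<T$, and put $b_0=b_T=0$. The *summary* of $A$ on $I=(t_1,t_2]$ is

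$$(|A\cap I|;\ b_{t_1},b_{t_2}).$$

Its first entry is its *amount*.

At a leaf, the *record* of $A$ is its summary. At a node $I$ with children $I'=(t_1,\tau]$ and $I''=(\tau,t_2]$, the record is

$$(a',a'';\ b_{t_1},b_\tau,b_{t_2}),\qquad a'=|A\cap I'|,\quad a''=|A\cap I''|.$$

It determines the summaries on $I$, $I'$ and $I''$. Give each set $\mathcal E$ of records at $I$ the weight

$$\nu_I(\mathcal E)=\sum_{j\in\mathcal B(I)}\Pr(\text{the record of }A_j\text{ at }I\text{ lies in }\mathcal E).$$

The *test sets* at $I$ are the following, for real $x$ and $x'$:

1. the records whose summary on $I$, or on a specified child, has specified labels and amount greater than $x$;
2. if $I$ is not a leaf, the quadrants $\{a'\ge x,\ a''\le x'\}$ and $\{a'\le x,\ a''\ge x'\}$.

**Proposition 5.2** (Rounding one node). *There is an integer $K\ge8$ with $K=O(\log^{3/2}T)$ such that every node $I$ has a multiset $\hat\nu_I$ of exactly $|\mathcal B(I)|$ records with the following properties. The multiplicity of each record is its weight rounded up or down, and*

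$$|\hat\nu_I(\mathcal E)-\nu_I(\mathcal E)|\le K$$

*for every test set $\mathcal E$. The multiset can be found in expected polynomial time. (Proof in Appendix 2.)*

### 5.2. Assembling a draft schedule

Working down from the root, we give each $j\in\mathcal B(I)$ one record of $\hat\nu_I$. The battery first makes a *request*. If it enters at $I$, the request is $(\bar p_j;0,0)$. Otherwise, the request is the summary on $I$ of the record it received at the parent.

Group the requests and the records by their two labels on $I$. In each of the four groups, sort both lists by decreasing amount on $I$ and pair them in order until one list runs out. Pair the remaining requests and records arbitrarily, and call these batteries *exceptional at $I$*.

Write $\rho_{jI}$ for the amount requested and $a_{jI}$ for the amount on $I$ of the record received. At a node with children $I',I''$, we have $a_{jI}=\rho_{jI'}+\rho_{jI''}$.

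**Proposition 5.3** (Requests and records). *At each node, at most $2(2K+1)$ batteries are exceptional. For every real $x$, at most $G:=6(2K+1)$ batteries have exactly one of $\rho_{jI}$ and $a_{jI}$ greater than $x$.*

*Proof.* Fix two labels and a threshold $x$. Let $F$ be the weight of the records with these labels and amount greater than $x$ on $I$. The number of such records in $\hat\nu_I$ is within $K$ of $F$.

The number of such requests is within $K+1$ of $F$. For the batteries of the parent, use a test set of the first kind there. For entering batteries, the labels of $A_j$ on $I$ are always $(0,0)$, so (6) applies. The two counts therefore differ by at most $2K+1$.

Taking $x=-1$ shows that at most $4(2K+1)$ items remain unpaired after sorting. Half of them are requests. For general $x$, each sorted group contains at most $2K+1$ pairs with exactly one amount above $x$. Adding the exceptional batteries gives $G$. □

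The leaves define the *draft*

$$\hat A_j=\{t\le d_j:a_{j,\{t\}}=1\},\qquad\hat S_t=\{j:t\in\hat A_j\}.$$

A leaf has at most eight distinct records, so

$$\big||\hat S_t|-m_t\big|\le K.\tag{7}$$

**Proposition 5.4** (Switchings in the draft). *Both $|\hat S_t\setminus\hat S_{t+1}|$ and $|\hat S_{t+1}\setminus\hat S_t|$ are at most $Y_t+2+4D(2K+1)$.*

*Proof.* Batteries with $d_j<t$ lie in neither set. Set aside those that are exceptional at a node containing $t$ or $t+1$. There are at most $4D(2K+1)$ of them. For every other battery with $d_j\ge t$, we claim that the right label of its record at the leaf $\{t\}$ equals $\mathbf 1[t+1\in\hat A_j]$.

If $d_j=t$, the battery enters with right label 0, and this label passes unchanged down to $\{t\}$. If $d_j>t$, it has a record at the node that is split at boundary $t$. The middle label of that record passes down to $\{t\}$ as the right label and to $\{t+1\}$ as the left label. At $\{t+1\}$, every record of positive weight has left label equal to its amount, and only such records are used. This proves the claim.

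A remaining battery in $\hat S_t\setminus\hat S_{t+1}$ thus has a record at $\{t\}$ with amount 1 and right label 0. There are at most two such records, and by (5) their total weight is at most $Y_t$. Their total multiplicity is at most $Y_t+2$. For arrivals, use amount 0 and right label 1. □

### 5.3. A cut inequality for the draft

Put $\kappa=(2K+G)D$ and $m(R)=\sum_{t\in R}m_t$. The next inequality will show that $\kappa$ insertions per period suffice to repair the draft. Its error term must be proportional to $|H|$, because the cuts with $H=\emptyset$ may have no slack at all.

**Proposition 5.5** (Cut inequality). *For every partition of the periods into possibly empty sets $Q,R,H$,*

$$\sum_j\Big(\bar p_j-|Q\cap(0,d_j]|-|H\cap\hat A_j|\Big)^+\le m(R)+\kappa|H|.\tag{8}$$

*Proof.* For a node $I$, put

$$q_I=|Q\cap I|,\qquad h_I=|H\cap I|,\qquad\eta_{jI}=|H\cap I\cap\hat A_j|\le h_I.$$

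Define

$$\omega(x',x'')=(x')^++(x'')^+-(x'+x'')^+.$$

This equals $\min(|x'|,|x''|)$ when the arguments have opposite signs, and zero otherwise. At a non-leaf node $I$, call $\omega(a'-q_{I'},a''-q_{I''})$ the *cancellation* of a record. It is a nonnegative integer. Let $C_I$ be the $\nu_I$-weighted sum of the cancellations, and put $C=\sum_IC_I$.

*The fractional solution.* Telescoping over the subtree rooted at $(0,d_j]$ shows that $(|A_j|-q_{(0,d_j]})^+$ equals $|A_j\setminus Q|$ minus the cancellations of the records of $A_j$ in that subtree. Take expectations, apply Jensen's inequality and sum over $j$. This gives

$$\sum_j(\bar p_j-q_{(0,d_j]})^+\le m(R)+m(H)-C.\tag{9}$$

*Passing from records to requests.* For $\eta\ge0$, let $\phi(x,\eta)=\min(x^+,\eta)$. Put

$$\psi_{jI}=\phi(\rho_{jI}-q_I,\eta_{jI}).$$

We have $\phi(a-q,\eta)=\int_q^{q+\eta}\mathbf 1[a>x]\,dx$. Integrating the bound of Proposition 5.3 over $q_I\le x\le q_I+h_I$ therefore gives

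$$\sum_{j\in\mathcal B(I)}\psi_{jI}\ge\sum_{j\in\mathcal B(I)}\phi(a_{jI}-q_I,\eta_{jI})-Gh_I.\tag{10}$$

*Leaves.* For $I=\{t\}$, the sum on the right of (10) is $|\hat S_t|$ if $t\in H$, and zero otherwise. By (7),

$$\sum_{j\in\mathcal B(I)}\psi_{jI}\ge m(H\cap I)-(K+G)h_I.\tag{11}$$

*Other nodes.* For real $x',x''$ and $\eta',\eta''\ge0$,

$$\phi(x'+x'',\eta'+\eta'')\ge\phi(x',\eta')+\phi(x'',\eta'')-\min\{\omega(x',x''),\ \eta'+\eta''\}.\tag{12}$$

If $x',x''\ge0$, this is superadditivity of the minimum. If $x',x''\le0$, both sides vanish. By symmetry, the remaining case is $x'>0>x''$. Then $\phi(x'',\eta'')=0$ and $(x'+x'')^+=x'-\omega$, so the left side is at least $\phi(x',\eta')-\omega$. It is also at least $0\ge\phi(x',\eta')-(\eta'+\eta'')$. This proves (12).

Let $\omega_j$ be the cancellation of the record that $j$ receives at $I$. For an integer $i\ge1$, the records with cancellation at least $i$ form two disjoint quadrants:

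$$\{a'\ge q_{I'}+i,\ a''\le q_{I''}-i\}\quad\text{and}\quad\{a'\le q_{I'}-i,\ a''\ge q_{I''}+i\}.$$

Both are test sets. Hence

$$\sum_{j\in\mathcal B(I)}\min(\omega_j,h_I)=\sum_{i=1}^{h_I}\hat\nu_I(\omega\ge i)\le\sum_{i=1}^{h_I}\big(\nu_I(\omega\ge i)+2K\big)\le C_I+2Kh_I.$$

Apply (12) with $x'=\rho_{jI'}-q_{I'}$, $x''=\rho_{jI''}-q_{I''}$, $\eta'=\eta_{jI'}$ and $\eta''=\eta_{jI''}$. Summing over $j$ and using (10), we obtain

$$\sum_{j\in\mathcal B(I)}(\psi_{jI}-\psi_{jI'}-\psi_{jI''})\ge-C_I-(2K+G)h_I.\tag{13}$$

*Summing over the tree.* Add (11) and (13) over all nodes. For each battery, only the term at its entering node survives. Since $\sum_Ih_I\le D|H|$,

$$\sum_j\phi\big(\bar p_j-q_{(0,d_j]},\ |H\cap\hat A_j|\big)\ge m(H)-C-\kappa|H|.\tag{14}$$

Finally, $(x-\eta)^+=x^+-\phi(x,\eta)$. Subtracting (14) from (9) cancels both $m(H)$ and $C$ and gives (8). □

### 5.4. Repairing the draft

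*Proof of Theorem 5.1.* Build a network with a source, a sink, a node for each battery, and two nodes $t$ and $t^\circ$ for each period. Its arcs are listed in Table 1.

**Table 1.** The repair network.

| Arc | Present for | Capacity |
|---|---|---|
| source $\to j$ | every battery | $\bar p_j$ |
| $j\to t$ | $t\in\hat A_j$ | $1$ |
| $j\to t^\circ$ | $t\in(0,d_j]\setminus\hat A_j$ | $1$ |
| $t^\circ\to t$ | every period | $\kappa$ |
| $t\to$ sink | every period | $m_t$ |

Consider any cut. Let $X$ be the batteries on the source side, and $R$ the periods whose node $t$ is on that side. Let $H$ be the other periods whose node $t^\circ$ is on the source side, and let $Q$ be the rest. The capacity of the cut is at least

$$\sum_{j\notin X}\bar p_j+\sum_{j\in X}\big(|Q\cap(0,d_j]|+|H\cap\hat A_j|\big)+m(R)+\kappa|H|.$$

By (8), this is at least $\sum_j\bar p_j$, which equals $\sum_tm_t$. By the max-flow min-cut theorem, some flow saturates every source arc and every sink arc.

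Now replace the bounds on these arcs by $[\lfloor\bar p_j\rfloor,\lceil\bar p_j\rceil]$ and $[\lfloor m_t\rfloor,\lceil m_t\rceil]$. Give the arc from $t$ to the sink the cost $c_t$. The flow just found remains feasible, and all bounds are integers. Hence there is an integer minimum-cost flow of cost at most $\sum_tc_tm_t$.

Charge $j$ in period $t$ when this flow uses $j\to t$ or $j\to t^\circ$. Battery $j$ receives $\lfloor\bar p_j\rfloor$ or $\lceil\bar p_j\rceil$ periods within $(0,d_j]$, so its set is admissible. The claims about loads and electricity cost also follow.

The arc $t^\circ\to t$ gives $|S_t\setminus\hat S_t|\le\kappa$. With (7), this implies $|\hat S_t\setminus S_t|\le\kappa+K+1$. By Proposition 5.4,

$$\begin{aligned}|S_t\setminus S_{t+1}|&\le|S_t\setminus\hat S_t|+|\hat S_t\setminus\hat S_{t+1}|+|\hat S_{t+1}\setminus S_{t+1}|\\&\le Y_t+2\kappa+4D(2K+1)+K+3\\&\le Y_t+40KD.\end{aligned}$$

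The same bound holds for $|S_{t+1}\setminus S_t|$. Take $\Delta=40KD$.

The algorithm consists of a path decomposition, $2T-1$ applications of Proposition 5.2, sorting at each node, and one minimum-cost flow computation. Its expected running time is polynomial. □

## 6. Sensitivity to the switching limit

If the limit $\gamma$ cannot be exceeded, room for the additional switchings can be reserved in the relaxation, in the manner of Vujanic et al. (2016). Write $z_{\rm c}(g)$ for the value of (4) with limit $g$ and all other data fixed.

**Proposition 6.1** (Schedules that meet every constraint). *Suppose that (4) is feasible with some limit $\gamma_0\le\gamma-\Delta$. Then a feasible solution of the D-CSP with cost at most*

$$z_{\rm c}(\gamma)+\Delta\left(\frac{z_{\rm c}(\gamma_0)-z_{\rm c}(\gamma)}{\gamma-\gamma_0}+w(T-1)\right)\tag{15}$$

*can be found in expected polynomial time.*

*Proof.* Take a convex combination of optimal solutions for $\gamma$ and $\gamma_0$, with weight $\Delta/(\gamma-\gamma_0)$ on the second. It satisfies $Y_t\le\gamma-\Delta$. Theorem 5.1 rounds it to a schedule with $\sigma_t\le\gamma$ and raises its cost by at most $w(T-1)\Delta$. □

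Suppose the relaxation is feasible for some $\gamma_0<\gamma$. Replicate the batteries $k$ times and multiply $N$, $\gamma$ and $\gamma_0$ by $k$. The values of (4) are multiplied by $k$, while $\Delta$ and the bracket in (15) stay the same. Thus $z^*-z_{\rm c}$ is bounded for large $k$.

The Lagrangian bound does not have this property. The instances of Proposition 4.3 are feasible with $\gamma_0=0$, by charging every battery throughout. Yet their gap $z^*-\tilde h_D^*\ge(M-1)\gamma$ grows linearly with the fleet.

## 7. Conclusion and limitations

Indexing time blocks by the charge already delivered gives a compact relaxation of the whole D-CSP that dominates the Lagrangian decomposition of Fotedar et al. (2025). For a fixed number of demand windows, its electricity cost can be attained with $O(\log^{5/2}T)$ additional switchings per period and no other violation. The proof uses only the values $m_t$ and $Y_t$, so it also covers port and staff limits that vary over the day.

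The guarantee is asymptotic. The constant in $\Delta$ is too large to be informative for the hourly benchmark instances of Fotedar et al., and we report no computational experiments. The bound is linear in $L$, so it does not improve on order $T$ when almost every period has its own deadline. It remains open whether the dependence on $L$ can be removed, and whether a constant number of additional switchings suffices.

## Appendix 1

*Proof of Proposition 3.2.* Yu et al. (2004) prove that the following restricted numerical three-dimensional matching problem is strongly NP-complete. Given integers $v_1,\dots,v_n,e$ with $\sum_jv_j+n(n+1)=ne$, decide whether there are permutations $\pi,\pi'$ of $\{1,\dots,n\}$ with $v_j+\pi(j)+\pi'(j)=e$ for all $j$.

Put $p_j=e-v_j-1$, so that $\sum_jp_j=n^2$. We may assume $1\le p_j\le2n-1$, since otherwise the answer is no. Take $L=1$, $B=N=n$, $\gamma=1$, $w=0$ and $T=2n+1$. Set $c_1=c_T=M>n^2$ and all other prices to 1. The instance is feasible, because every battery may charge throughout.

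If the permutations exist, let $A_j=(n+1-\pi(j),\ n+\pi'(j)]$. Then $|A_j|=p_j$, each boundary has one switching, and the cost is $n^2$.

Conversely, suppose a schedule costs less than $M$. Then $S_1=S_T=\emptyset$, and the switching limit gives $|S_t|\le\min(t-1,T-t)$. These bounds sum to $n^2$. All of them are therefore tight, and $|A_j|=p_j$ for every $j$.

It follows that each boundary $1,\dots,n$ has one arrival and no departure, and each boundary $n+1,\dots,2n$ has one departure and no arrival. Each battery thus arrives at a boundary $n+1-\pi(j)$ and departs at a boundary $n+\pi'(j)$, for permutations $\pi$ and $\pi'$. Then $p_j=\pi(j)+\pi'(j)-1$, which solves the matching instance.

The optimum is consequently $n^2$ or at least $M$, according to the answer. Taking $M=\beta n^2+1$ rules out any fixed integer approximation factor $\beta\ge1$. □

## Appendix 2

We use the following result.

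**Theorem** (Aden-Ali, 2026, Theorem 1). *Given $v_1,\dots,v_n\in\mathbb R^d$ of Euclidean norm at most 1, one can choose random signs $\varepsilon_i\in\{-1,1\}$ in time $O(dn)$ so that every prefix sum $\sum_{i\le k}\varepsilon_iv_i$ is a sum of three possibly dependent standard Gaussian vectors.*

*Proof of Proposition 5.2.* A leaf has at most eight records, so any rounding up or down with the correct total suffices. Consider another node. It has $n\le8(T+1)^2$ possible records. For this proof, count the set of all records as a test set too.

We first show that any collection of distinct records can be signed so that every test set has signed count at most $K_0=O(\log^{3/2}T)$ in absolute value. At the cost of a factor of eight, we treat each triple of labels separately.

Let $\delta=\lceil\log(T+1)\rceil$. Each integer in $[0,2^\delta)$ lies in $\delta+1$ dyadic intervals, and each interval of such integers is a disjoint union of at most $2\delta$ dyadic intervals. Sort the records by $a'$. For each record, concatenate the indicator vector of the dyadic intervals containing $a''$ with that of the dyadic intervals containing $a'+a''$. Divide by $\sqrt{2\delta+2}$ and apply the theorem above.

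With the labels fixed, a nonempty test set requires $a'$ to lie in an interval and one of $a''$ and $a'+a''$ to lie in an interval. Its signed count is therefore $\sqrt{2\delta+2}$ times the inner product of a difference of two prefix sums with a 0/1 vector having at most $2\delta$ ones. This is a sum of at most six centred Gaussian variables, each of variance at most $2\delta(2\delta+2)$.

There are $O(T^2)$ distinct test sets. By a union bound, all signed counts are $O(\delta\sqrt{\log T})$ with probability at least $1/2$. We check this and repeat on failure.

Now round as in Lovász et al. (1986). Keep the integer parts of the weights and truncate the fractional parts to $g=\lceil\log n\rceil$ binary digits. This changes the weight of any set by at most 1. For $i=g,\dots,1$, sign the records whose current fractional values are odd multiples of $2^{-i}$, and add $\pm2^{-i}$ to them accordingly. This changes each test set by at most $2^{-i}K_0$. The values stay in $[0,1]$ and end in $\{0,1\}$, and zeros remain zero.

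Each test set now has error at most $K_0+1$. In particular, the total differs from the integer $|\mathcal B(I)|$ by at most $K_0+1$. This integer lies between the sum of the floors and the sum of the ceilings of the weights. We can therefore reach it by reversing at most $K_0+1$ rounding decisions. The result holds with $K=\max\{8,\lceil2K_0+2\rceil\}$. □
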